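# Harmless localizers for conformal model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when choosing a model locally is guaranteed to do no worse than keeping one model everywhere. The guarantee holds exactly when the localizer is a potential kernel, that is, the Green function of a killed Markov chain. The exponential kernel on the line qualifies. The Gaussian kernel does not, and neither does the exponential kernel in two or more dimensions. For potential localizers, we construct a procedure with finite-sample coverage and an oracle inequality for its length, valid at any bandwidth without smoothness assumptions. For the two failing kernels, we exhibit problems in which every single model gives intervals of length at most two, while localized conformal model selection gives arbitrarily long intervals even as the sample size grows.

## 1 Introduction

Conformal prediction turns a fitted model into prediction intervals whose coverage does not depend on the model being correct (Vovk et al., 2005). A poor model shows itself through long intervals instead, which makes length a natural basis for choosing among models.

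In this paper, we study what happens when that choice varies with the covariate. The LCP-MS procedure of Wang and Wang (2026) uses a kernel, called the localizer, to weight the calibration data around the test point, and favours the model with the shortest local interval. Its authors prove coverage and compare its length numerically with that of the best single model. The ensemble usually wins, though it loses in three of their twelve parametric configurations.

One might expect any such loss to disappear with more data. However, the model that performs best around a point can be the worst at the point itself. This bias persists in an infinite sample, and calibration must then compensate for it.

Earlier work gives length guarantees for global selection (Yang and Kuchibhotla, 2025; Liang et al., 2024), where this bias cannot arise. For local selection, Bao et al. (2025) prove asymptotic optimality under nonparametric regularity conditions. Zhou et al. (2026) recover the locally better model under continuity and a shrinking bandwidth. These analyses work in regimes where the bias vanishes.

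A second body of work concerns localization with one model (Guan, 2023). Hore and Barber (2025) restore exchangeability by moving the centre of the kernel at random, and Conrad et al. (2026) bound the resulting length under Hölder conditions. These results allow broad classes of kernels.

Our aim is to determine which localizers control the bias without regularity assumptions. Theorem 1 identifies them as the potential kernels. Theorem 2 turns this property into a finite-sample length guarantee. Theorem 3 shows that the guarantee fails for every other localizer, and that for common kernels LCP-MS can be arbitrarily longer than each of its constituent models. We know of no earlier characterization of this kind, nor of an assumption-free length bound for selection with overlapping weights centred at the test point.

The algebra behind Theorem 1 has classical roots. It is a discrete form of the inequalities of Kato (1972) and Brezis and Strauss (1973), and the matrices involved are treated by Dellacherie et al. (2014). The theorem can also be read as a spatial counterpart of the be-the-leader lemma (Kalai and Vempala, 2005).

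## 2 A new criterion for choosing the localizer

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ and the test pair $(X_{n+1},Y_{n+1})$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathbb R$, and let $f_1,\dots,f_K$ be fixed functions. A *localizer* is a symmetric measurable function $H:\mathcal X^2\to[0,1]$ with $H(x,x)>0$. Put
$$
\hat F_k(v\mid x):=\frac{\sum_{i}H(x,X_i)\mathbb 1\{|Y_i-f_k(X_i)|\le v\}}{\sum_{i}H(x,X_i)} .
$$
The localized interval $C_k(x,\gamma)$ is $[f_k(x)\pm q]$, where $q$ is the smallest $v\ge0$ with $\hat F_k(v\mid x)\ge1-\gamma$. The shortest of these $K$ intervals is $C_{\min}(x,\gamma)$.

We need only two facts about LCP-MS. Its output is a union of intervals $C_{\min}(X_{n+1},\gamma)$ over a data-dependent set of levels, and its coverage is at least $1-\alpha$ (Wang and Wang, 2026, Theorem 1). We take the output to be $\mathbb R$ whenever it is undefined.

We first isolate the selection step. Given points $x_1,\dots,x_N$, write $\mathbf H=(H(x_i,x_j))_{i,j}$. Suppose that candidate $\theta$ has loss $g_\theta(i)$ at $x_i$. Its localized loss is $u_\theta:=\mathbf Hg_\theta$, and a minimizer of $u_\theta(i)$ is a *local leader* at $x_i$. Normalizing the rows of $\mathbf H$ would not change the leaders. We regard $H$ as harmless if following the local leader never costs more than the best single candidate.

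Let $\mathbf H_0$ be the principal submatrix that keeps one index from each group of identical rows. We call $\mathbf H$ *potential* if $A:=\mathbf H_0^{-1}$ exists, has nonpositive off-diagonal entries, and has nonnegative row sums. The vector $\nu:=A\mathbf 1$, extended by zeros, then satisfies $\nu\ge0$ and $\mathbf H\nu=\mathbf 1$. Its sum $\kappa:=\sum_i\nu_i$ is the *capacity*. In this case $\mathbf H_0$ is the Green function of a chain that jumps at rates $-A_{ij}$ and is killed at rates $\nu_i$. A localizer is potential if its matrix is potential for every finite list of points.

**Theorem 1.** *For any localizer and any $x_1,\dots,x_N$, the following are equivalent.*

*(a) For all $g_1,g_2\in[0,1]^N$ such that the local leader $k(i)$ is unique at every point,*
$$\sum_i g_{k(i)}(i)\le\min_{k=1,2}\sum_i g_k(i).$$

*(b) The matrix $\mathbf H$ is potential.*

*(c) There is $\nu\ge0$ with $\mathbf H\nu=\mathbf 1$ such that, for all $M$, all $g_1,\dots,g_M\in\mathbb R^N$ and all $\eta\in(0,\infty]$, the distributions $p_i(\theta)\propto e^{-\eta u_\theta(i)}$ satisfy*
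$$
\sum_i\sum_\theta p_i(\theta)g_\theta(i)\le\sum_i\nu_i\min_\theta u_\theta(i)+\frac{\log M}{\eta}\sum_i\nu_i. \tag{1}
$$
*For $\eta=\infty$, $p_i$ is uniform on the local leaders. Under (b), one may take $\nu=A\mathbf 1$.*

*Proof.* Assume (b). Indices with identical rows have identical columns and the same $p_i$. After adding up their losses, we may therefore suppose that $\mathbf H=\mathbf H_0$. Write $g(i)$ and $u(i)$ for the vectors indexed by $\theta$. Since $g_\theta=Au_\theta$,
$$
g(i)=\nu_i\,u(i)+\sum_{j\ne i}|A_{ij}|\{u(i)-u(j)\}.
$$
The symmetry of $A$ gives
$$
\sum_i\langle p_i,g(i)\rangle=\sum_i\nu_i\langle p_i,u(i)\rangle+\sum_{i<j}|A_{ij}|\,\langle p_i-p_j,\,u(i)-u(j)\rangle .
$$
For finite $\eta$, the last inner product equals $-\eta^{-1}\langle p_i-p_j,\log p_i-\log p_j\rangle\le0$. Since the entropy of $p_i$ is at most $\log M$, we also have $\langle p_i,u(i)\rangle\le\min_\theta u_\theta(i)+\eta^{-1}\log M$. This proves (1), and the case $\eta=\infty$ follows by taking a limit.

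Statement (c) implies (a), because $\sum_i\nu_iu_\theta(i)=\sum_jg_\theta(j)$.

Now assume (a). For $g\in\mathbb R^N$ such that $\mathbf Hg$ has no zero entry, let $S(g):=\{i:(\mathbf Hg)_i>0\}$. Write $g$ as a positive multiple of $g_1-g_2$. Comparing the leader with candidate 1 gives
$$
\sum_{i\in S(g)}g_i\ge0. \tag{2}
$$

We first show that $\mathbf H_0$ is invertible. If $\mathbf Hw=0$, applying (2) to $g+sw$ for all $s\in\mathbb R$ shows that $w$ sums to zero over every set $S(g)$. Taking $g=\mathbf 1$ gives $\sum_iw_i=0$. If row $i$ is $c$ times row $j$, then $w=e_i-ce_j$ is in the kernel, so $c=1$. Distinct rows are therefore not parallel.

For a group $I$ of identical rows, we can thus choose $g$ orthogonal to those rows and to no others. For small $s>0$, the sets $S(g+s\mathbf 1)$ and $S(g-s\mathbf 1)$ differ exactly by $I$, so $\sum_{i\in I}w_i=0$. Applied to a null vector of $\mathbf H_0$ extended by zeros, this shows that the vector vanishes.

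Finally, (2) with $g=Au$, extended by zeros, says that $\sum_{i:u_i>0}(Au)_i\ge0$ whenever $u$ has no zero entry. For $i\neq j$, take $u_i=s$, $u_j=-1$ and all other entries equal to $-s$. Letting $s\downarrow0$ gives $A_{ij}\le0$. Taking instead $u=e_j+s\mathbf 1$ gives $\sum_iA_{ij}\ge0$. ∎

For each $j$, the numbers $\nu_iH(x_i,x_j)$ sum to one over $i$. The first term on the right of (1) is the loss incurred by drawing a centre with these probabilities and using the leader there. For a potential localizer, centring at the point itself is thus at least as good as this randomization, which is analogous to that of Hore and Barber (2025).

Here are three families of potential localizers.

1. *The exponential kernel on a line.* Let $H(x,x')=e^{-|\psi(x)-\psi(x')|/h}$ for any real-valued feature $\psi$. Sort the distinct feature values, call their gaps $\Delta_i$, and put $\varrho_i=e^{-\Delta_i/h}$. The inverse is tridiagonal, with $A_{i,i+1}=-\varrho_i/(1-\varrho_i^2)$. Its row sums are $\nu_i=(\tau_{i-1}+\tau_i)/2$, where $\tau_i=\tanh(\Delta_i/2h)$ and the two end values of $\tau$ are one. Hence $\kappa\le1+D/(2h)$ if $\psi$ ranges over an interval of length $D$. Here the capacity is the magnitude computed by Leinster and Willerton (2013).

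2. *Partitions.* The indicator that $x$ and $x'$ lie in the same cell is potential, with $\kappa$ at most the number of cells.

3. *Graph resolvents.* In any dimension, join the cells of a finite partition by a weighted graph with Laplacian $\mathcal L$, and read $H$ off $(I+\mathcal L)^{-1}$. The full matrix is potential by definition. Setting some losses to zero in (1) shows that every sublist satisfies (a). Since $\mathbf H_0$ is positive definite, $\kappa=\max_g(2\cdot\mathbf 1^\top g-g^\top\mathbf H_0g)$. Capacity is therefore monotone, and is again at most the number of cells.

To apply Theorem 1, we need to express length and coverage through one loss. We do so by putting a price on miscoverage, the Lagrangian view that underlies optimal prediction sets (Sadinle et al., 2019). Let $S_1,\dots,S_M$ be fixed interval-valued functions, or *bands*, of length at most $B$. They may be the bands $[f_k\pm v]$ over a grid of radii, or truncated localized intervals computed from an independent sample. For $t\in[0,1]$, define
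$$
\ell_t(\theta;x,y):=(1-t)\frac{|S_\theta(x)|}{B}+t\,\mathbb 1\{y\notin S_\theta(x)\},\qquad
p_t(\theta\mid x)\propto\exp\Big\{-\eta\sum_{j=1}^nH(x,X_j)\,\ell_t(\theta;X_j,Y_j)\Big\}.
$$
The exponential weights make the selection stable, as in Hegazy et al. (2025).

We calibrate $t$ on a second sample $\mathcal D'$ of size $n$, using a concentration margin in the spirit of Angelopoulos et al. (2025). Let $\hat m(t)$ be the average over $(x,y)\in\mathcal D'$ of $\sum_\theta p_t(\theta\mid x)\mathbb 1\{y\notin S_\theta(x)\}$. With $T:=\{0,1/n,\dots,1\}$, set
$$
\alpha':=\alpha-\sqrt{\frac{\log(n+2)}{2n}},\qquad \hat t:=\min\{t\in T:\hat m(t)\le\alpha'\}.
$$
The output $C_{\rm price}$ is $S_{\hat\theta}(X_{n+1})$, where $\hat\theta$ is drawn from $p_{\hat t}(\cdot\mid X_{n+1})$. If $\hat t$ does not exist, the output is $\mathbb R$.

We compare this procedure with single bands and also with local choices made in hindsight. A *plan* is any map $\vartheta:[n]\to[M]$ assigning a band to each centre. With $w_{ij}:=\nu_iH(X_i,X_j)$, its length and miscoverage are
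$$
\Lambda_\vartheta:=\frac1n\sum_{i,j}w_{ij}|S_{\vartheta(i)}(X_j)|,\qquad
m_\vartheta:=\frac1n\sum_{i,j}w_{ij}\mathbb 1\{Y_j\notin S_{\vartheta(i)}(X_j)\}.
$$

**Theorem 2.** *Let $n\ge3$ and $M\ge2$.*

*(i) For every localizer and every $\eta>0$, $\mathbb P(Y\in C_{\rm price})\ge1-\alpha$ at the test pair.*

*(ii) Suppose that $H$ is potential, with all capacities at most $\bar\kappa$. For a sufficiently large universal constant $c$, put*
$$
\eta=\frac1{\log n}\sqrt{\frac{\bar\kappa\log M}{n}},\qquad \epsilon_n=c\,\log n\sqrt{\frac{\bar\kappa\log M}{n}} .
$$
*For every distribution, with probability at least $1-1/n$, the mean length $\Lambda:=\mathbb E(|C_{\rm price}|\mid\mathcal D,\mathcal D')$ satisfies both*
$$
\Lambda\le\min\{\Lambda_\vartheta:m_\vartheta\le\alpha-\epsilon_n\}+B\epsilon_n, \tag{3}
$$
$$
\Lambda\le\min\{\mathbb E|S_\theta(X)|:\mathbb P(Y\notin S_\theta(X))\le\alpha-2\epsilon_n\}+2B\epsilon_n, \tag{4}
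$$
*where an empty minimum is infinite.*

*Proof.* Let $\Lambda(t)$ and $m(t)$ be the mean length and miscoverage of the rule $p_t$ at a new point, given $\mathcal D$.

If $\alpha'<0$, the output is $\mathbb R$. Otherwise its miscoverage, given both samples, is at most
$$\alpha'+\max\Big[0,\ \max_{t\in T}\{m(t)-\hat m(t)\}\Big].$$
Given $\mathcal D$, this involves the maximum of $n+2$ centred sub-Gaussian variables with variance proxy $1/(4n)$. The maximum has expectation at most $\sqrt{\log(n+2)/(2n)}$, which proves (i).

For (ii), replacing one observation in $\mathcal D$ changes each exponent in $p_t$ by at most $\eta$. The same is true of changing $t$ by $1/n$. Either operation changes the $p_t$-mean of a $[0,1]$-valued function by at most $\eta/2$. Indeed, along the linear interpolation of the exponents, the derivative of that mean is the covariance of the function with a variable in $[-\eta,\eta]$.

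We use the following result of Bousquet et al. (2020, Section 3.2). Suppose that an algorithm has loss in $[0,1]$, and that replacing one of $n$ i.i.d. observations changes its loss at every point by at most $s$. Then, for $\delta\le1/e$, with probability at least $1-\delta$ its risk and training error differ by at most a universal multiple of
$$s\log n\log(1/\delta)+\sqrt{\log(1/\delta)/n}.$$

Put $\epsilon=\epsilon_n/5$, and note that $\bar\kappa\ge1$ because $H\le1$. For large $c$, each of $\eta/2$, $\alpha-\alpha'$ and $\bar\kappa\log M/(n\eta)$ is at most $\epsilon$. The quoted result, Hoeffding's inequality and a union bound give an event of probability at least $1-1/n$ on which, for all $t\in T$,
$$
(1-t)\frac{\Lambda(t)}B+t\,m(t)\le\frac1n\sum_{i,\theta}p_t(\theta\mid X_i)\ell_t(\theta;X_i,Y_i)+\epsilon,\qquad|\hat m(t)-m(t)|\le\epsilon .
$$
We may also require that, on this event, the empirical length and miscoverage of every band on $\mathcal D$ are within $B\epsilon$ and $\epsilon$ of their means.

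Apply (1) with $g_\theta(i)=\ell_t(\theta;X_i,Y_i)$, and bound $\min_\theta u_\theta(i)$ by $u_{\vartheta(i)}(i)$. For every plan and every $t\in T$, we obtain
$$
(1-t)\frac{\Lambda(t)-\Lambda_\vartheta}{B}+t\{m(t)-m_\vartheta\}\le2\epsilon. \tag{5}
$$

Suppose that $m_\vartheta\le\alpha-5\epsilon$, so that $m_\vartheta\le\alpha'-4\epsilon$. Taking $t=1$ in (5) gives $\hat m(1)\le m_\vartheta+3\epsilon\le\alpha'$, and hence $\hat t$ exists. If $\hat t=0$, then (5) gives $\Lambda\le\Lambda_\vartheta+2B\epsilon$. If $\hat t>0$, minimality and stability give
$$
m(\hat t)\ge\hat m(\hat t-1/n)-2\epsilon>\alpha'-2\epsilon\ge m_\vartheta+2\epsilon .
$$
Substituting in (5) yields $(1-\hat t)(\Lambda-\Lambda_\vartheta)/B<2\epsilon(1-\hat t)$. This forces $\hat t<1$ and $\Lambda<\Lambda_\vartheta+2B\epsilon$, proving (3).

Since $\sum_iw_{ij}=1$, a constant plan has the empirical length and miscoverage of its band. Thus (4) follows from (3). ∎

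Inequality (3) shows that local adaptivity is retained. For example, take the exponential kernel on $\mathbb R$ and a plan that changes band only at $a_1,\dots,a_s$. Fix $j$ and $l$, and let $X_*$ be the closest sample point to $a_l$ on the side opposite $X_j$. For $X_i$ on that side, $H(X_i,X_j)=H(X_i,X_*)H(X_*,X_j)$. Those centres therefore have total weight at most $e^{-|X_j-a_l|/h}$. It follows that $m_\vartheta$ and $\Lambda_\vartheta/B$ are within $n^{-1}\sum_{j,l}e^{-|X_j-a_l|/h}$ of the empirical values of the piecewise rule itself. This error has mean $O(sh)$ when $X$ has a bounded density.

We now turn to the converse. In the next theorem, $C$ denotes either LCP-MS or $C_{\rm price}$. The latter uses the bands $[f_k\pm v]$ for $v$ in any fixed finite set containing $0$ and $1$, and any sequence $\eta$ with $n\eta\to\infty$.

**Theorem 3.** *Let $L>2$ be arbitrary.*

*(i) Suppose that $\mathcal X$ is infinite, $H$ is not potential and $0<\alpha<1/2$. There are $\rho>0$, not depending on $L$, a distribution and two models such that $[f_1\pm1]$ has coverage greater than $1-\alpha$, whereas*
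$$
\liminf_{n\to\infty}\mathbb P(|C|\ge L)\ge\rho. \tag{6}
$$

*(ii) Let $H(x,x')=\phi(\|x-x'\|_2)$ on $\mathbb R^d$, where $\phi:[0,\infty)\to(0,1]$ is nonconstant and continuously differentiable, with $\phi(0)=1$. Suppose that $\phi'(0)=0$ or $d\ge2$. Let $K\ge2$, $0<\gamma<\alpha<1$ and $0<\rho<\min(K\gamma,1)-\alpha$. There are a distribution and $K$ models for which (6) holds. Yet every band $[f_k\pm1]$, and with probability tending to one every localized band $C_k(\cdot,\gamma)$, has length at most $2$ and coverage greater than $1-\alpha$.*

*Proof.* In all our examples, $Y=LJ+\xi$ and $f_k=Lz_k$. Here $J$ and the functions $z_k$ take values in $\{0,\dots,K\}$, and $\xi$ is uniform on $[-1,1]$, independently of $(X,J)$. Call model $k$ *wrong* when $z_k(X)\ne J$. Its absolute residual is then at least $L-1>L/2$. Put
$$
u_k(x):=\frac{\mathbb E[H(x,X)\mathbb 1\{z_k(X)\ne J\}]}{\mathbb E H(x,X)} .
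$$
The support of $X$ will be finite, or else compact with $H$ continuous and positive. By the Glivenko–Cantelli theorem and uniform continuity in $x$,
$$
\hat F_k(v\mid x)\to\{1-u_k(x)\}\min(v,1) \tag{7}
$$
in probability, uniformly over $k$, $v\in[0,L/2)$ and $x$ in the support.

*Step 1: a wrong leader forces long intervals.* Suppose that on a set $G$, one index $k(x)$ minimizes $u_k(x)$ with margin at least $\Delta>0$. Let $\rho_0$ be the probability that $X\in G$ and model $k(X)$ is wrong. We claim that (6) holds with $\rho=\rho_0-\alpha$.

Fix $v_0\in(0,1)$. By (7), with probability tending to one,
$$
\hat F_{k(x)}(v{-}\mid x)\ge\hat F_j(v\mid x)+\Delta v_0/2\quad\text{for all }x\in G,\ j\ne k(x),\ v\in[v_0,L/2). \tag{8}
$$
Call such pairs $(j,v)$ dominated. On this event, $C_{\min}(x,\gamma)$ never uses a dominated pair, at any level, since model $k(x)$ would give a strictly shorter interval.

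For $C_{\rm price}$, divide the localized losses by $\sum_iH(x,X_i)$, which is of order $n$ uniformly in $x$. The loss of a dominated pair exceeds that of $(k(x),v)$ by at least $t\Delta v_0/2$. It exceeds that of $(j,0)$ by at least $2(1-t)v_0/B-t$. The larger of these two quantities is bounded away from zero over $t\in[0,1]$. Since $n\eta\to\infty$, a dominated pair is drawn with probability tending to zero.

Now suppose that $X_{n+1}\in G$, its leader is wrong, $|\xi_{n+1}|>v_0$ and $|C|<L$. Outside an event of vanishing probability, every interval making up $C$ either belongs to the leader and has radius below $L/2$, or has radius below $v_0$. None of them contains $Y_{n+1}$. The coverage guarantee gives
$$
\alpha\ge\rho_0(1-v_0)-\mathbb P(|C|\ge L)-o(1).
$$
Letting $v_0\downarrow0$ proves the claim.

*Step 2: part (i).* The proof of Theorem 1 shows that (2) implies (b). Hence there are distinct points $x_1,\dots,x_N$ and a vector $g$ violating (2). Rescale $g$ so that $\max_i|g_i|<1/2-\alpha$.

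Give each $x_i$ probability $w/N$. At $x_i$, set $z_1=0$ and $z_2=1$, and let $J=1$ with probability $1/2+g_i$ and $J=0$ otherwise. Place the remaining mass at a new point where $z_1=z_2=J=0$.

On $G=\{x_1,\dots,x_N\}$, the leader is model 2 exactly on $S(g)$. Model 1 is wrong with probability $w\beta_1$, and $\rho_0=w\beta_2$, where
$$
\beta_1=\frac12+\frac1N\sum_ig_i>\alpha,\qquad \beta_2=\beta_1-\frac2N\sum_{i\in S(g)}g_i>\beta_1 .
$$
Choose $w\in(\alpha/\beta_2,\alpha/\beta_1)$ and apply Step 1.

*Step 3: smoothing the radial kernel.* If $\phi'(0)=0$, let $\sigma_r$ be the point mass at $re_1$. Otherwise, let it be uniform on the circle of radius $r$ about the origin in the plane spanned by $e_1,e_2$. For $x$ in the support of $\sigma_r$, the integral
$$\bar H(r,r'):=\int H(x,x')\,\sigma_{r'}(dx')$$
does not depend on $x$. It is symmetric in $(r,r')$, and $\bar H(r,0)=\phi(r)$.

Moreover, $\bar H$ is continuously differentiable on $(0,\infty)^2$. For point masses this follows from $\phi'(0)=0$. For circles it follows by dominated convergence, since the integrand is locally Lipschitz, uniformly in the angle, and continuously differentiable at every nonzero angle.

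For $r_0>0$, write $a=\bar H(r_0,r_0)$, $a'=\partial_1\bar H(r_0,r_0)$, $b=\phi(r_0)$ and $b'=\phi'(r_0)$. We can choose $r_0$ so that $ab'\ne a'b$. For point masses, $a=1$ and $a'=0$, so any $r_0$ with $\phi'(r_0)\ne0$ will do. For circles,
$$
a'=\frac12\frac{d}{dr}\bar H(r,r)\Big|_{r=r_0}=\frac1{2\pi}\int_0^{2\pi}\sin(\omega/2)\,\phi'\big(2r_0\sin(\omega/2)\big)\,d\omega .
$$
Hence $ab'-a'b\to(1-2/\pi)\phi'(0)\ne0$ as $r_0\downarrow0$.

*Step 4: part (ii).* Choose $\beta<\min(\gamma,1/K)$ with $K\beta-\alpha\ge\rho$. For small $\tau,\delta>0$, put $r_k=r_0+k\delta$ and draw $X$ from the following mixture.

- Each $\sigma_{r_k}$, $k\in[K]$, has weight $\beta$. There $J=0$ and $z_j=\mathbb 1\{j=k\}$, so only model $k$ is wrong.
- The measure $\sigma_{r_0}$ and the origin each have weight $\tau$. There $z_j=j$. For $j\in[K]$, the event $J=j$ has probability $1/(2K)-\lambda_j$ and $1/(2K)-\mu_j$ respectively. Otherwise $J=0$.
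- The remaining weight is on $\sigma_{r_{-1}}$, where $J=0$ and every $z_j=0$.

This is a distribution provided that $|\lambda_j|,|\mu_j|\le1/(2K)$. On the support of $\sigma_{r_k}$, $k\in[K]$, the numerator of $u_j$ equals, up to a term not depending on $j$,
$$
\beta\bar H(r_k,r_j)+\tau\lambda_j\bar H(r_k,r_0)+\tau\mu_j\phi(r_k).
$$
As $\delta\downarrow0$, this is
$$
\beta\{a+a'\delta(k+j)\}+\tau\lambda_j(a+a'\delta k)+\tau\mu_j(b+b'\delta k)+o(\delta). \tag{9}
$$

For $\zeta>0$, define $\lambda_j$ and $\mu_j$ by the nonsingular system
$$
\tau(a'\lambda_j+b'\mu_j)=-\zeta j,\qquad \tau(a\lambda_j+b\mu_j)=\delta(\zeta j^2/2-\beta a'j).
$$
The solutions are $O((\zeta+\delta)/\tau)$, so they are admissible if we choose $\tau$, then $\zeta$, then $\delta$ sufficiently small. Up to terms not depending on $j$, expression (9) becomes
$$\zeta\delta(j-k)^2/2+o(\delta).$$
For small $\delta$, the unique leader on the support of $\sigma_{r_k}$ is therefore model $k$, the only wrong one. Step 1 applies with $\rho_0=K\beta$.

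It remains to check the single models. Each is wrong with probability at most $\beta+2\tau<\alpha$, which gives the assertion about $[f_k\pm1]$. As $\tau,\delta\downarrow0$, every $u_k$ tends to $\beta$ uniformly on the support of $X$. By (7), the radius of $C_k(x,\gamma)$ converges uniformly to $(1-\gamma)/\{1-u_k(x)\}$, which is less than one. Its limiting coverage is at least
$$(1-\beta-2\tau)\min_x\frac{1-\gamma}{1-u_k(x)}.$$
This tends to $1-\gamma>1-\alpha$ as $\tau,\delta\downarrow0$, completing the proof. ∎

Part (ii) covers the Gaussian localizer in every dimension and the exponential localizer for $d\ge2$, at every bandwidth. At $\alpha=0.1$, the probability $\rho$ can approach $0.1$ with two models and $0.9$ with eleven. Replacing the circles by fine regular polygons preserves the strict inequalities in Step 4, so Theorem 1 also shows that none of these localizers is potential.

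## 3 Numerical examples

We illustrate the results with two population calculations, neither of which requires simulation.

First, let $X$ take the values $-1,-0.05,0.05,1$ with probabilities $0.1,0.4,0.4,0.1$. Model 1 is wrong at $-0.05$ and $1$, and model 2 is wrong at the other two points. Each is wrong with probability $0.5$. Table 1 gives the unnormalized localized errors at the two negative points, and the positive points are mirror images. The Gaussian leader is wrong with probability $0.8$, whereas the exponential leader is never wrong.

**Table 1.** Localized errors at bandwidth $h=1$.

| localizer | $x$ | model 1 | model 2 | leader |
|---|---|---|---|---|
| Gaussian | $-1$ | 0.164 | 0.233 | 1 (right) |
| Gaussian | $-0.05$ | 0.433 | 0.437 | 1 (wrong) |
| exponential | $-1$ | 0.168 | 0.240 | 1 (right) |
| exponential | $-0.05$ | 0.435 | 0.401 | 2 (right) |

The second example explains why Theorem 2 calibrates a price in place of a common level $\gamma$. Take the exponential kernel on the line and four equally likely points forming pairs $\{a,b\}$ and $\{a',b'\}$. The kernel equals $1/2$ within each pair, and we pass to the limit in which the pairs are far apart. The response is uniform on $[-1,1]$, except that at $b$ and $b'$ it equals a large value $L$ with probability $0.16$. Both models are zero, except that $f_2(b)=f_1(b')=3$. Let $\alpha=0.1$.

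At $\gamma=0.11$, either model alone has intervals of length at most $8$. Its miscoverage is $0.1115$ on the pair where it is zero and $0.0825$ on the other, giving $0.097$ overall.

For $\gamma\ge\frac23(0.16)$, the shortest interval always comes from the model that is zero on the relevant pair, and the miscoverage is at least $0.108$. Selection must therefore use a smaller level. At any such level, both models have radius at least $L-3$ at $b$ and $b'$. The common-level rule can thus fail even with a potential localizer. By contrast, the bands $[f_k\pm4]$ have miscoverage $0.08$. If they are among the candidates, (4) bounds the mean length of $C_{\rm price}$ by $8+o(1)$ with probability tending to one.

## 4 Discussion

The central difficulty is that a local comparison measures a model's performance near a point, while the model is used at the point. Potential localizers are exactly those for which this discrepancy can never make the local leader worse in total than a single candidate. In several dimensions, they can be obtained from a scalar feature, a partition or a graph.

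The failures in Theorem 3 are worst-case constructions that depend on the bandwidth. They are compatible with consistency for a fixed smooth problem as the bandwidth shrinks, and we do not claim that they explain the small losses seen in simulations.

The positive result also has costs. Unlike LCP-MS, our procedure randomizes among near-leaders and reserves a second sample for calibration. Its coverage is marginal, and we have not shown that the logarithmic factors in Theorem 2 are necessary. It remains open whether a safe-index construction can remove the second sample while retaining the same length bound.
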